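# How Many Factors Survive Attention? The Spectrum of a Panel after a Transformer Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attention-weighted factor analysis studies panels $BZA_z$, in which periods and variables are reweighted separately. Transformers for mixed-frequency data instead attend jointly over variable-time pairs. We ask how many factors the panel has afterwards, and what principal components then estimate. For any linear operator acting on a panel with random factors and loadings, we show that the sample spectrum matches an explicit Kronecker spectrum of the operator. The error bound is nonasymptotic, has optimal order, and depends on the operator only through two participation ratios. We identify the estimated factors and obtain the risk of principal components to first order. The number of factors is preserved only if attention is asymptotically separable, up to transposition. A frozen operator that uses both quarterly series and within-quarter information incurs a loss for which we give a sharp bound, and one softmax head can remove every factor. For nonlinear Lipschitz encoders with Gaussian inputs, a Hankel matrix of mean derivatives determines the spectrum and the factors.

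*Keywords:* Factor models, Kronecker approximation, Mixed frequencies, Transformers, Wiener chaos

## 1 Introduction

Large economic panels are usually summarized by a few principal components, and they are increasingly passed through an encoder first. Brini and Seregina (2026) give an inferential theory for one such encoder. They apply principal component analysis (PCA) to $BZA_z$, where $B$ attends over time and $A_z$ over variables. Their analysis starts from the identity $B(F\Lambda^\top)A_z=(BF)(A_z^\top\Lambda)^\top$, so that $k$ factors go in and $k$ come out. Following Ho et al. (2019), we call such an operator *axial*.

The encoder they take to the data is different. It lists all observed variable-time pairs in one sequence and attends over that sequence. They describe its linear version as reducing to the axial estimator, while noting that their guarantees do not cover it. Without the identity above, there is a question to settle before consistency: does the output have a factor structure at all, and if so, which one?

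We answer in three steps. First, for every linear operator we determine the leading eigenvalues of the attended panel, the factors that PCA recovers, and its risk. Second, we characterize when the reduction to the axial model holds, and show that mixed frequencies obstruct it. Third, we extend the description of eigenvalues and factors to nonlinear encoders, for which Brini and Seregina leave the theory open.

Three literatures are related. The first concerns large factor models. Bai (2003), Duan, Pelger and Xiong (2024), and Brini and Seregina (2026) treat panels whose signal has a given finite rank. Filters can enlarge the number of static factors (Bai and Ng, 2007), and persistence can create spurious ones (Onatski and Wang, 2021). Here the transformed signal may have full rank, and its factor structure is derived. Maulen-Soto and Boyer (2026) study the different question of whether training an attention layer performs PCA.

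The second concerns operators on rank-one matrices. Marcus and Moyls (1959) classify the linear maps that preserve rank one exactly. Moshkovitz and Zhu (2026) determine the exact rank of a matrix of multilinear forms from its structure, up to constant factors. Closest to us, Zanardi (2001) computes one spectral moment of a unitary operator applied to a random product vector. He uses the same two rearrangements that we use, one of which goes back to Van Loan and Pitsianis (1993). We obtain the individual eigenvalues and eigenvectors, for nonunitary operators and noisy, non-Gaussian inputs.

The third concerns polynomial random matrices. Iterated Khintchine inequalities bound their norms by rearrangements of their coefficients, up to constant or logarithmic factors (Haagerup and Pisier, 1993; Bandeira et al., 2025). Koltchinskii and Giné (2000) find the limiting spectrum of kernel matrices, whose entries each depend on two observations. We identify the leading singular values with no loss of constants, while allowing every entry to depend on every input. Our proofs borrow the iteration from the first of these lines of work and the Gram-matrix comparison from the second. The use of small contractions comes from Nualart and Peccati (2005).

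Section 2 sets up the model and Section 3 gives the linear theory. Section 4 treats mixed frequencies and nonlinear encoders, and Section 5 concludes. Assumptions and proofs are in the Supplemental Appendix.

**Notation.** The norms $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\|M\|_4=\|M^\top M\|_F^{1/2}$. For a random array, $\|M\|_{L^2}^2=\mathbb E\|M\|_F^2$. A linear map between matrix spaces is normed through its coefficient matrix. Singular values are listed in decreasing order and padded with zeros. Constants $c,C>0$ do not depend on the dimensions.

## 2 Methodology

### 2.1 Model setup

The underlying panel is
$$Z=\Psi+e\in\mathbb R^{T\times N},\qquad \Psi=F\Lambda^\top,$$
with $k$ factors. We write
$$\operatorname{vec}F=Gf,\qquad \operatorname{vec}\Lambda=H\lambda,\qquad \operatorname{vec}e=G_e\xi,$$
where $f,\lambda,\xi$ are vectors of independent standardized innovations. The deterministic matrices $G,H,G_e$ carry serial and cross-sectional dependence.

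A *joint attention operator* is any deterministic linear map $\mathcal A:\mathbb R^{T\times N}\to\mathbb R^{m\times n}$. It may include temporal aggregation, masks, several heads and residual connections. Put
$$\widetilde Z=\mathcal A(Z)=\widetilde\Psi+\widetilde e,\qquad V=\mathbb E\|\widetilde Z\|_F^2>0,\qquad V_\Psi=\mathbb E\|\widetilde\Psi\|_F^2 .$$
Let $\widehat\sigma_\ell$ be the singular values of $\widetilde Z$. The PCA fit $\widehat\Psi_r$ is the rank-$r$ truncated singular value decomposition of $\widetilde Z$.

### 2.2 The Kronecker spectrum of an attention operator

The attended signal is bilinear in the innovations:
$$\widetilde\Psi=\sum_{s,j}f_s\lambda_jM_{sj},\qquad M_{sj}\in\mathbb R^{m\times n}.$$
Let $\mathcal R$ be the block matrix with $M_{sj}$ in block row $s$ and block column $j$. Let $\mathcal S$ have $M_{sj}$ in block row $j$ and block column $s$. The **Kronecker spectrum** $\sigma_1\ge\sigma_2\ge\cdots$ is the pooled list of singular values of $\mathcal R$ and $\mathcal S$.

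When $k=1$ and $G,H$ are identities, both matrices just rearrange the attention weights. Then $\mathcal R$ has rank one exactly for the nonzero operators $Z\mapsto BZA$, and $\mathcal S$ has rank one exactly for the nonzero operators $Z\mapsto BZ^\top A$.

Each singular value comes with a factor and a loading. If $\sigma_\ell$ belongs to $\mathcal R$, split its left singular vector into blocks $b_s\in\mathbb R^m$ and its right singular vector into blocks $a_j\in\mathbb R^n$. Set
$$u_\ell=\sum_sf_sb_s,\qquad v_\ell=\sum_j\lambda_ja_j. \tag{2.1}$$
If $\sigma_\ell$ belongs to $\mathcal S$, exchange the roles of $f$ and $\lambda$.

## 3 Inferential theory

### 3.1 Assumptions

Appendix A states the assumptions formally. Assumption C.1 bounds the fourth moments of the innovations by $K\ge3$. Assumption C.2, which Theorems 1 and 2 do not need, gives different factors separate innovations. Neither restricts the operator.

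Accuracy is governed by
$$\eta=\frac{\|\Sigma_T\|_F^2+\|\Sigma_N\|_F^2}{V^2},\qquad \Sigma_T=\mathbb E\widetilde Z\widetilde Z^\top,\quad \Sigma_N=\mathbb E\widetilde Z^\top\widetilde Z .$$
This is the sum of the reciprocal participation ratios of the output across time and across variables. For axial attention on i.i.d. factors, loadings and errors, the second term is the quantity $1/\mathrm{PR}$ of Brini and Seregina.

Suppose $k$ and the operator norms of $\mathcal A,G,H,G_e$ are bounded. Then $\operatorname{vec}\widetilde Z$ has bounded covariance, so $\|\Sigma_T\|_{\rm op}\le Cn$ and $\|\Sigma_N\|_{\rm op}\le Cm$. Both matrices have trace $V$, and hence
$$\eta\le C(m+n)/V. \tag{3.1}$$
For a $T\times N$ output with $V\asymp NT$, this is $O(1/N+1/T)$.

### 3.2 Eigenvalues

**Theorem 1 (Spectrum under joint attention).** *Under C.1, for every linear operator $\mathcal A$,*
$$\mathbb E\sum_{\ell\ge1}\big(\widehat\sigma_\ell^2-\sigma_\ell^2\big)^2\le16K^2\,\eta\,V^2 .$$

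When $\eta\to0$, the number of strong factors after attention is therefore the number of $\sigma_\ell^2$ of order $V$.

The order of the bound cannot be improved. Take the identity operator, no noise, and one factor with i.i.d. standard Gaussian values and loadings. Then $\widehat\sigma_1^2=\|f\|^2\|\lambda\|^2$ has variance at least $2\eta V^2$.

### 3.3 Consistency

**Theorem 2 (What PCA estimates).** *Assume C.1.*

*(a) For every $r\ge1$,*
$$\Big|\,\mathbb E\|\widehat\Psi_r-\widetilde\Psi\|_F^2-\Big(V_\Psi-\sum_{\ell\le r}\sigma_\ell^2\Big)\Big|\le6K\sqrt{r\eta}\;V .$$

*(b) Let $r$ be fixed, $\eta\to0$, and $\sigma_r^2-\sigma_{r+1}^2\ge cV$. Then*
$$\frac1V\Big\|\widehat\Psi_r-\sum_{\ell\le r}\sigma_\ell u_\ell v_\ell^\top\Big\|_F^2=O_p(\eta).$$
*The projections onto the estimated factor and loading spaces are within $O_p(\sqrt\eta)$, in Frobenius norm, of $\sum_{\ell\le r}u_\ell u_\ell^\top$ and $\sum_{\ell\le r}v_\ell v_\ell^\top$.*

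Part (a) needs no eigengap and is informative for every $r=o(1/\eta)$. Part (b) shows that the classical rate $1/N+1/T$ survives joint attention. What changes is the estimand, which need not be the attended signal.

We can now decide when $k$ components suffice. Under C.2, factor $a$ and its loadings are $G_af_a$ and $H_a\lambda_a$. Define
$$\mathcal A_a(Q)=\mathcal A(G_aQH_a^\top),\qquad V_a=\|\mathcal A_a\|_F^2,$$
so that $V_\Psi=\sum_aV_a$. Let $d_a$ be the squared Frobenius distance from $\mathcal A_a$ to the set of operators of the form $Q\mapsto BQA$ or $Q\mapsto BQ^\top A$.

**Corollary 1 (Axial attention is necessary).** *Assume C.1–C.2 and put $\epsilon=12Kk\sqrt\eta\,V$. Then*
$$\min\Big\{\sum_ad_a,\ \min_aV_a\Big\}-\epsilon\ \le\ \mathbb E\|\widehat\Psi_k-\widetilde\Psi\|_F^2\ \le\ \sum_ad_a+\epsilon .$$
*Suppose $k$ is fixed, $\eta\to0$, and $V_a\ge cV$ for all $a$. Then this risk is $o(V)$ if and only if $d_a=o(V)$ for all $a$.*

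If $G_a$ and $H_a$ are square and well conditioned, the last condition says that $\mathcal A$ itself is within $o(\|\mathcal A\|_F)$ of $Z\mapsto BZA$ or $Z\mapsto BZ^\top A$. Apart from transposition, the model $BZA_z$ is thus the only linear one that preserves the factor model.

**Remark 1 (Variable-specific lags).** Take one stationary factor, $H=I$, and $\widetilde Z_{ti}=\sum_h\Omega_{ih}Z_{t-h,i}$. The nonzero eigenvalues of $\mathcal R^\top\mathcal R$ are those of $m\,\Omega\Gamma_F\Omega^\top$, where $\Gamma_F$ is the covariance matrix of the lagged factor. This recovers the familiar static representation of a dynamic factor model, with one factor for each independent lag profile.

## 4 Mixed frequencies and nonlinear signals

### 4.1 The cost of mixing frequencies

Write $Z=[X\ \ Y]$ at the monthly frequency. Suppose the encoder sees only $X$ and $DY$, where $D$ is any temporal aggregation matrix. Assume C.2, with separate innovations for the loadings of $X$ and of $Y$.

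Two shares describe what the operator uses:

- $w_a$ is the share of $V_a$ due to within-quarter movements of factor $a$, meaning the residual of $G_af_a$ from its linear projection on $DG_af_a$.
- $y_a$ is the share of $V_a$ due to the quarterly block $Y$.

**Corollary 2 (Mixed-frequency trade-off).** *For every linear operator that depends only on $(X,DY)$,*
$$d_a\ \ge\ V_a\,\frac{1-\sqrt{1-4w_ay_a}}2\ \ge\ V_a\,w_ay_a .$$
*For every pair of shares with $w_a+y_a\le1$, there are examples in which the first inequality is an equality.*

To preserve the factor model, a frozen operator must therefore, factor by factor, either discard within-quarter information or ignore the quarterly series.

For example, take one serially independent factor, i.i.d. loadings, and monthly and quarterly series in the ratio $35:13$ of Brini and Seregina's application. Keep the monthly series and repeat each quarterly average three times. Then $w_1=70/118$ and $y_1=13/118$. One principal component misses about 7% of the attended signal's variance, however large the panel.

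**Remark 2 (Input-dependent weights escape the bound).** In the same design with i.i.d. Gaussian errors, let $\bar D$ replace each month by its quarterly average. We have $XX^\top/(N_xT)=FF^\top/T+o_p(1)$ in operator norm, and $3F^\top\bar DY/T=\Lambda_y^\top+o_p(\sqrt N)$. So $3XX^\top\bar DY/(N_xT)$ recovers the monthly signal $F\Lambda_y^\top$ with vanishing relative error, much as in the imputation method of Bai and Ng (2021). Weights computed from the panel can thus do what frozen weights cannot.

### 4.2 A softmax head that removes every factor

**Proposition 1.** *Assume C.1 with $N=T$. Let $k$ and the operator norms of $G,H,G_e$ be bounded, and let every entry of $\Psi$ have variance at least $c$. There is a single softmax head, with four-dimensional queries and keys formed from a sinusoidal time encoding plus a variable embedding, such that*
$$\|\mathcal A\|_{\rm op}\le3,\qquad V_\Psi\asymp V\asymp NT,\qquad \widehat\sigma_1^2/V=O_p(T^{-1/2}).$$

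This head has bounded norm and preserves the scale of the signal, which are the joint analogues of Brini and Seregina's Assumption A.7. Yet its output has no strong factor.

Averaged attention maps cannot distinguish such a head from an axial one. If $\bar B$ and $\bar A$ are the temporal and cross-sectional averages of a row-stochastic operator, the axial operator with weights $\bar B_{ts}\bar A_{ij}$ has the same two averages.

### 4.3 Nonlinear encoders

Now let $\mathcal E:\mathbb R^{T\times N}\to\mathbb R^{m\times n}$ be nonlinear, and put $M=\mathcal E(Z)/\sqrt{NT}$. Assumption C.3 requires Gaussian innovations $g=(f,\lambda,\xi)$ and a bounded Lipschitz constant for $\mathcal E$. It allows nonzero means, and in particular deterministic loadings.

The Lipschitz condition covers any fixed number of layers built from bounded linear operators and Lipschitz activations. It also covers input-dependent softmax weights proportional to $A^0_{xy}\exp b_{xy}(z_x,z_y)$, where $A^0$ is row-stochastic with bounded norm, and the scores $b_{xy}$ and the value map are uniformly bounded and Lipschitz. Indeed, the Jacobian of such a layer is bounded entrywise by $C(I+A^0)$.

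The population object is a block Hankel matrix $\mathcal H_d$. For $p,q\ge0$ with $p+q\le d$, its $(p,q)$ block has entries
$$(\mathcal H_d)_{(t,a_1,\dots,a_p),\,(i,b_1,\dots,b_q)}=\frac{\mathbb E\,\partial_{a_1}\cdots\partial_{a_p}\partial_{b_1}\cdots\partial_{b_q}M_{ti}}{\sqrt{p!\,q!}} .$$
All other blocks are zero. Derivatives are with respect to $g$, and their means are defined by Gaussian integration by parts, so no further smoothness is needed. For a linear encoder and zero means, the $(1,1)$ block consists of $\mathcal R/\sqrt{NT}$ and $\mathcal S/\sqrt{NT}$.

In this subsection, $\sigma_\ell$ and $\widehat\sigma_\ell$ denote the singular values of $\mathcal H_d$ and $M$. The blocks of the $\ell$-th singular vectors of $\mathcal H_d$, read as normalized Hermite coefficients, define polynomials $u_\ell(g)\in\mathbb R^m$ and $v_\ell(g)\in\mathbb R^n$. This extends (2.1); see Appendix B.4.

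**Theorem 3 (Spectrum under a nonlinear encoder).** *Under C.3 there are constants $C$ and $C_d$, depending only on the bound in C.3 and, for $C_d$, on $d$, such that for every $d\ge1$,*
$$\Big(\mathbb E\max_\ell|\widehat\sigma_\ell-\sigma_\ell|^2\Big)^{1/2}\le\delta:=\frac{C}{\sqrt d}+C_d\Big(\frac1N+\frac1T\Big)^{1/16}.$$
*Let $N,T\to\infty$, and let $d\to\infty$ slowly enough that $\delta\to0$. If $r$ is fixed and $\sigma_r-\sigma_{r+1}\ge c$, the rank-$r$ PCA fit of $M$ is within $O_p(\delta)$ of $\sum_{\ell\le r}\sigma_\ell u_\ell(g)v_\ell(g)^\top$ in Frobenius norm.*

**Remark 3 (Two consequences).** Form $\mathcal R$ from the bilinear coefficients $M_{sj}=\mathbb E[f_s\lambda_jM]$. It is a submatrix of $\mathcal H_d$ for $d\ge2$, so $\widehat\sigma_\ell\ge\sigma_\ell(\mathcal R)-o_p(1)$ for all $\ell$. Thus a Lipschitz encoder has at least as many strong factors as $\mathcal R$ has nonvanishing singular values. Higher-order terms cannot cancel them.

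Next, take a linear encoder, centered factors and deterministic loadings, to which the operator may be tuned. Only the $(1,0)$ and $(0,1)$ blocks remain. The limiting eigenvalues are then those of $\mathbb EM^\top M$ and $\mathbb EMM^\top$, pooled.

## 5 Conclusions and discussion

Joint attention can preserve factors, split them or erase them. The Kronecker spectrum determines which occurs, and it can be computed from the frozen weights and the covariances of factors and loadings. For Lipschitz encoders, the Hankel spectrum plays the same role.

The results have limits. The necessity statements concern operators chosen independently of the loadings. An operator tuned to the realized loadings can evade them, and is covered by Theorem 3 instead. We do not claim that the rate in Theorem 3 is sharp, and its Lipschitz condition excludes unrestricted dot-product attention. Limit distributions for the estimators remain to be derived.

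# Supplemental Appendix

## A Assumptions

**C.1 (Moments).** The entries of $f,\lambda,\xi$ are independent, with mean zero, variance one, and fourth moments at most a constant $K\ge3$.

**C.2 (Separate factors).** $G=\operatorname{diag}(G_1,\dots,G_k)$ and $H=\operatorname{diag}(H_1,\dots,H_k)$, with one block for each column of $F$ and $\Lambda$.

**C.3 (Nonlinear encoder).** The vector $g=(f,\lambda,\xi)$ is standard Gaussian, and deterministic means may be added to $F$ and $\Lambda$. A constant $L$ bounds each of the following:

- $k$ and the operator norms of $G,H,G_e$;
- $\|\mathbb EF\|_F^2/T$ and $\|\mathbb E\Lambda\|_F^2/N$;
- $\|\mathcal E(0)\|_F/\sqrt{NT}$ and the Lipschitz constant of $\mathcal E$ in Frobenius norm.

## B Proofs

We use two standard perturbation bounds. The ordered eigenvalues of symmetric matrices $P,Q$ differ in $\ell_2$ by at most $\|P-Q\|_F$ (Hoffman–Wielandt). Corresponding singular values of arbitrary $P,Q$ differ by at most $\|P-Q\|_{\rm op}$ (Weyl).

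**Lemma B.1.** *Let $x$ have entries as in C.1. For deterministic arrays $Q_{ss'}$,*
$$\mathbb E\Big\|\sum_{s,s'}(x_sx_{s'}-\delta_{ss'})Q_{ss'}\Big\|_F^2\le K\sum_{s,s'}\|Q_{ss'}\|_F^2. \tag{B.1}$$
*Consequently, a matrix $W=\sum_sx_sW_s$ satisfies*
$$\mathbb E\|W^\top W-\mathbb EW^\top W\|_F^2\le K\|\mathbb EWW^\top\|_F^2, \tag{B.2}$$
$$\mathbb E\|W\|_4^4\le K\big(\|\mathbb EWW^\top\|_F^2+\|\mathbb EW^\top W\|_F^2\big). \tag{B.3}$$

*Proof.* The variables $x_s^2-1$ and $x_sx_{s'}$, $s<s'$, are orthogonal. The left side of (B.1) is therefore at most
$$(K-1)\sum_s\|Q_{ss}\|_F^2+\sum_{s<s'}\|Q_{ss'}+Q_{s's}\|_F^2,$$
which gives (B.1). For (B.2), take $Q_{ss'}=W_s^\top W_{s'}$ and use $\sum_{s,s'}\|W_s^\top W_{s'}\|_F^2=\|\sum_sW_sW_s^\top\|_F^2$. Adding the squared norm of the mean gives (B.3). ∎

**Lemma B.2.** *Let $r$ be fixed, $\delta\to0$ and $\|M\|_{\rm op}=O_p(1)$. Let $\mathsf U,\mathsf V$ have $r$ columns, and let $\mathsf D=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ have bounded, decreasing, positive entries. Suppose*
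$$M\mathsf V-\mathsf U\mathsf D,\qquad M^\top\mathsf U-\mathsf V\mathsf D,\qquad \mathsf U^\top\mathsf U-I,\qquad \mathsf V^\top\mathsf V-I$$
*are $O_p(\delta)$, and that $\sigma_r^2-\sigma_{r+1}(M)^2\ge c$ with probability tending to one. Let $\widehat P$ project onto the top $r$ right singular vectors of $M$. Then, in Frobenius norm,*
$$\widehat P=\mathsf V\mathsf V^\top+O_p(\delta),\qquad M\widehat P=\mathsf U\mathsf D\mathsf V^\top+O_p(\delta),$$
*and the corresponding left projection is $\mathsf U\mathsf U^\top+O_p(\delta)$.*

*Proof.* For each pair of columns,
$$(M^\top M-\sigma_\ell^2I)v_\ell=M^\top(Mv_\ell-\sigma_\ell u_\ell)+\sigma_\ell(M^\top u_\ell-\sigma_\ell v_\ell)=O_p(\delta).$$
The matrix $\sigma_\ell^2I-M^\top M$ commutes with $\widehat P$, and with probability tending to one it is at least $c$ on the range of $I-\widehat P$. Hence $(I-\widehat P)\mathsf V=O_p(\delta)$.

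Put $O=\mathsf V(\mathsf V^\top\mathsf V)^{-1/2}=\mathsf V+O_p(\delta)$. The projections $\widehat P$ and $OO^\top$ have equal rank, so $\|\widehat P-OO^\top\|_F^2=2\|(I-\widehat P)O\|_F^2$. This proves the first claim. Multiplying by $M$ gives the second, and transposing gives the third. ∎

### B.1 Proof of Theorem 1

Rescale so that $V=1$. Signal and noise are independent and centered, so
$$\Sigma_T=\Sigma_T^\Psi+\Sigma_T^e,\qquad \Sigma_N=\Sigma_N^\Psi+\Sigma_N^e,$$
where $\Sigma_T^\Psi=\sum M_{sj}M_{sj}^\top$ and $\Sigma_N^\Psi=\sum M_{sj}^\top M_{sj}$. All summands are positive semidefinite, so each has Frobenius norm at most that of its sum.

*Step 1: remove the noise.* By independence, $\mathbb E\|\widetilde\Psi\widetilde e^\top\|_F^2=\operatorname{tr}(\Sigma_N^\Psi\Sigma_N^e)\le\eta$. By (B.3), $\mathbb E\|\widetilde e\widetilde e^\top\|_F^2\le K\eta$. Thus
$$\|\widetilde Z\widetilde Z^\top-\widetilde\Psi\widetilde\Psi^\top\|_{L^2}\le(2+\sqrt K)\sqrt\eta .$$

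*Step 2: replace the signal by its Jacobian.* Let $W$ be the block row containing $\sum_sf_sM_{sj}$ for every $j$, followed by $\sum_j\lambda_jM_{sj}$ for every $s$. Expanding the products gives
$$\widetilde\Psi\widetilde\Psi^\top=WW^\top-\Sigma_T^\Psi+\sum_{s,s',j,j'}(f_sf_{s'}-\delta_{ss'})(\lambda_j\lambda_{j'}-\delta_{jj'})M_{sj}M_{s'j'}^\top .$$
The last sum is centered. Applying (B.1) in $f$ and then in $\lambda$ bounds its mean square by
$$K^2\sum_{s,s',j,j'}\|M_{sj}M_{s'j'}^\top\|_F^2=K^2\|\Sigma_N^\Psi\|_F^2 .$$
Hence $\|\widetilde\Psi\widetilde\Psi^\top-WW^\top\|_{L^2}\le K\sqrt\eta$.

*Step 3: exchange the Gram matrices.* The matrices $WW^\top$ and $W^\top W$ have the same nonzero eigenvalues. The matrix $W$ is linear in $(f,\lambda)$, with
$$\mathbb EW^\top W=\operatorname{diag}(\mathcal R^\top\mathcal R,\ \mathcal S^\top\mathcal S),\qquad \mathbb EWW^\top=2\Sigma_T^\Psi .$$
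By (B.2),
$$\|W^\top W-\operatorname{diag}(\mathcal R^\top\mathcal R,\mathcal S^\top\mathcal S)\|_{L^2}\le2\sqrt{K\eta}. \tag{B.4}$$

Apply Hoffman–Wielandt at each step. The three bounds sum to $(2+3\sqrt K+K)\sqrt\eta$, which is at most $4K\sqrt\eta$ because $K\ge3$. ∎

### B.2 Proof of Theorem 2

Again take $V=1$.

*Part (a).* Write $\widehat\Psi_r=\widetilde Z\widehat P$. Since $\langle\widehat\Psi_r,\widetilde Z\rangle=\|\widehat\Psi_r\|_F^2$,
$$\|\widehat\Psi_r-\widetilde\Psi\|_F^2=\|\widetilde\Psi\|_F^2-\sum_{\ell\le r}\widehat\sigma_\ell^2+2\operatorname{tr}(\widehat P\widetilde Z^\top\widetilde e).$$
By Theorem 1 and Cauchy–Schwarz, $\mathbb E\sum_{\ell\le r}|\widehat\sigma_\ell^2-\sigma_\ell^2|\le4K\sqrt{r\eta}$. The trace is at most $\sqrt r\|\widetilde Z^\top\widetilde e\|_F$ in absolute value. As in Step 1, $\|\widetilde Z^\top\widetilde e\|_{L^2}\le(1+\sqrt K)\sqrt\eta$. The claim follows from $4K+2+2\sqrt K\le6K$.

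*Part (b).* We verify the hypotheses of Lemma B.2 with $\delta=\sqrt\eta$. For $\ell\le r$ we have $c\le\sigma_\ell^2\le1$.

Let $\mathbf a_\ell$ be the $\ell$-th right singular vector of $\operatorname{diag}(\mathcal R,\mathcal S)$. By (2.1), $W\mathbf a_\ell=\sigma_\ell u_\ell$. So (B.4) gives $u_\ell^\top u_{\ell'}=\delta_{\ell\ell'}+O_p(\sqrt\eta)$.

Suppose $\sigma_\ell$ belongs to $\mathcal R$; the other case exchanges $f$ and $\lambda$. Because $\sum_jM_{sj}a_j=\sigma_\ell b_s$,
$$\widetilde\Psi v_\ell-\sigma_\ell u_\ell=\sum_{s,j,j'}f_s(\lambda_j\lambda_{j'}-\delta_{jj'})M_{sj}a_{j'} .$$
Put $Q=\sum_ja_ja_j^\top$, and let $a$ stack the $a_j$. Summing the diagonal blocks of $\sigma_\ell^2aa^\top\preceq\mathcal R^\top\mathcal R$ gives $\sigma_\ell^2Q\preceq\Sigma_N^\Psi$. By (B.1) and independence,
$$\mathbb E\|\widetilde Zv_\ell-\sigma_\ell u_\ell\|^2\le K\operatorname{tr}(\Sigma_N^\Psi Q)+\operatorname{tr}(\Sigma_N^eQ)\le K\eta/\sigma_\ell^2 .$$

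Transposing the output replaces $(\mathcal R,\mathcal S)$ by $(\mathcal S^\top,\mathcal R^\top)$ and exchanges $u_\ell$ with $v_\ell$. This gives the other two approximations. Finally, $\|\widetilde Z\|_{\rm op}=O_p(1)$ because $V=1$, and Theorem 1 gives the gap condition. ∎

### B.3 Proofs of the corollaries and Proposition 1

*Proof of Corollary 1.* Under C.2, $M_{sj}=0$ unless $s$ and $j$ belong to the same factor. The Kronecker spectrum therefore pools the spectra $(\sigma_{a,\ell})_\ell$ of the operators $\mathcal A_a$. Each rearrangement of $\mathcal A_a$ has squared Frobenius norm $V_a$, so the Eckart–Young theorem gives $d_a=V_a-\sigma_{a,1}^2$. The upper bound follows from Theorem 2(a) and $\sum_{\ell\le k}\sigma_\ell^2\ge\sum_a\sigma_{a,1}^2$.

For the lower bound, suppose $h_a$ of the top $k$ values come from factor $a$. Then
$$V_\Psi-\sum_{\ell\le k}\sigma_\ell^2=\sum_a\Big(V_a-\sum_{\ell\le h_a}\sigma_{a,\ell}^2\Big).$$
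If every $h_a=1$, this equals $\sum_ad_a$. Otherwise some $h_a=0$, and that term equals $V_a$.

To bound the remaining terms, apply Theorem 2(a) to the noiseless panel containing only factor $a$. Its risk is nonnegative, and its second-moment matrices are dominated by $\Sigma_T$ and $\Sigma_N$. So each term is at least $-6K\sqrt{h_a\eta}\,V$. Since $\sum_a\sqrt{h_a}\le k$, Theorem 2(a) for the full panel gives the lower bound. The equivalence follows from the two bounds. ∎

*Proof of Corollary 2.* Split the space of $f_a$ into $\ker(DG_a)^\perp$ and $\ker(DG_a)$. The second part generates the within-quarter residual. Split the space of $\lambda_a$ into its $X$ and $Y$ parts.

This divides $\mathcal A_a$ into four orthogonal pieces. The piece for $\ker(DG_a)$ and $Y$ vanishes, because those inputs have $X=0$ and $DY=0$. The norms of the four pieces form the matrix $\sqrt{V_a}\,\Gamma$, where
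$$\Gamma=\begin{pmatrix}\sqrt{1-w_a-y_a}&\sqrt{y_a}\\ \sqrt{w_a}&0\end{pmatrix}.$$

An operator $Q\mapsto BQA$ or $Q\mapsto BQ^\top A$ is the product of one array carrying the index of $f_a$ and another carrying the index of $\lambda_a$. If it has unit Frobenius norm, the norms of its four pieces form a matrix $\beta\alpha^\top$ with unit vectors $\alpha,\beta\in\mathbb R^2$. Cauchy–Schwarz on each piece bounds its inner product with $\mathcal A_a$ by $\sqrt{V_a}\,\beta^\top\Gamma\alpha$. Hence $\sigma_{a,1}^2\le V_a\|\Gamma\|_{\rm op}^2$.

The matrix $\Gamma^\top\Gamma$ has trace $1$ and determinant $w_ay_a$, so $\|\Gamma\|_{\rm op}^2=(1+\sqrt{1-4w_ay_a})/2$. This gives the first inequality, and $\sqrt{1-4x}\le1-2x$ gives the second.

For equality, take $k=1$ with $G,H$ identities. Let $\bar D$ project onto the row space of $D$, and set
$$\mathcal A(Z)=\big[\,c_1\bar DX+c_2(I-\bar D)X\ \ \ c_3\bar DY\,\big].$$
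The projections $\bar D$ and $I-\bar D$ are orthogonal in the Frobenius inner product, as are the coordinate projections onto $X$ and $Y$. The nonzero singular values of $\mathcal R$ are therefore those of $\sqrt{V_1}\,\Gamma$. Varying $c_1,c_2,c_3$ produces every pair of shares. ∎

*Proof of Proposition 1.* Put $\omega=\pi/T$, $p(x)=(\cos\omega x,\sin\omega x)$ and $\nu_i=p(i+\frac12)$. Give token $(t,i)$ the key $(p(t),\nu_i)$, the query $\beta(p(t)+\nu_i,\nu_i)$ and the value $Z_{ti}$. Its score for token $(s,j)$ is $\beta$ times
$$2\cos\Big(\frac{\omega(t-i-\frac12)}2\Big)\cos\Big(\omega\Big(s-\frac{t+i}2-\frac14\Big)\Big)+\cos\big(\omega(i-j)\big).$$
The first cosine is positive, and the other two arguments lie in $(-\pi,\pi)$. The unique maximizer is therefore $s=\lceil(t+i)/2\rceil$, $j=i$. Choose $\beta=\beta_T$ so large that $\|\mathcal A-\mathcal A^\infty\|_F\le1$, where
$$\mathcal A^\infty(Z)_{ti}=Z_{\lceil(t+i)/2\rceil,\,i}.$$

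Every output entry of $\mathcal A^\infty$ is an input entry, and each input entry is used at most twice. Thus $\|\mathcal A\|_{\rm op}\le\sqrt2+1$ and $V_\Psi\asymp V\asymp T^2$. By (3.1), $\eta=O(1/T)$.

Arrange the weights of $\mathcal A^\infty$ with rows $(t,s)$ and columns $(i,j)$. This zero-one matrix has row sums at most $2$ and column sums at most $T$, so its norm is at most $\sqrt{2T}$. With rows $(t,j)$ and columns $(i,s)$, the sums are at most $1$ and $2$, so the norm is at most $\sqrt2$.

Passing to $\mathcal A$ adds at most $1$ to each norm. The matrices $\mathcal R$ and $\mathcal S$ are obtained from $k$ diagonal copies of these rearrangements by applying $G$ and $H$ to the input indices. Hence $\sigma_1^2=O(T)$, and Theorem 1 gives the claim. ∎

### B.4 Proof of Theorem 3

We use standard facts on Wiener chaos (Nourdin and Peccati, 2012, Chapter 2). Let $I_p$ be the multiple Wiener integral in $g$, so that $J_p=I_p/\sqrt{p!}$ is an isometry on symmetric tensors. A square-integrable array has the expansion $u=\sum_pJ_p(u_p)$, with $u_p=\mathbb E[\nabla^pu]/\sqrt{p!}$, and
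$$\mathbb E\|\nabla u\|_F^2=\sum_pp\|u_p\|_F^2 .$$
This identity implies the Gaussian Poincaré inequality. The product formula is
$$I_p(a)I_q(b)=\sum_{j=0}^{\min(p,q)}j!\binom pj\binom qjI_{p+q-2j}(a\,\widetilde\otimes_j\,b),$$
where $\widetilde\otimes_j$ contracts $j$ Gaussian indices and then symmetrizes.

The tensor $u_p$ has its output indices and $p$ Gaussian indices. Arrange it as a matrix with $j$ of the Gaussian indices on one side and all remaining indices on the other. For a polynomial $u$, let $\kappa(u)$ be the largest operator norm of these matrices over $1\le j\le p$ and all $p$.

For a vector polynomial $u$, let $\mathbf u$ stack its coefficients $u_p$. For a matrix polynomial $R$, let $\mathcal H(R)$ be the matrix whose $(p,q)$ block is $\binom{p+q}p^{1/2}R_{p+q}$, arranged as in Section 4.3. Thus $\mathcal H_d=\mathcal H(M^{(d)})$, where $M^{(d)}=\sum_{p\le d}J_p(M_p)$.

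**Lemma B.3.** *Let $u,u'\in\mathbb R^m$ and $v\in\mathbb R^n$ be polynomials of degree at most $d$, with unit $L^2$ norms and $\kappa(u),\kappa(u'),\kappa(v)\le\kappa$. Then*
$$\|u^\top u'-\mathbf u^\top\mathbf u'\|_{L^2}\le C_d\kappa,\qquad \|\mathcal H(uv^\top)-\mathbf u\mathbf v^\top\|_4\le C_d\sqrt\kappa .$$

*Proof.* Expand $u^\top u'$ by the product formula. The constant terms sum to $\mathbf u^\top\mathbf u'$. Every other term contracts the output index and leaves a Gaussian index free on at least one tensor. Before symmetrization, it is the product of a matrix of operator norm at most $\kappa$ and a matrix of Frobenius norm at most $1$. This proves the first bound.

Now expand $uv^\top$. Terms with $j\ge1$ contracted Gaussian indices have Frobenius norm at most $C_d\kappa$, by the same matrix inequality. For $j=0$, the pair $(u_p,v_q)$ contributes
$$\binom{p+q}{p'}^{1/2}\binom{p+q}p^{1/2}u_p\widetilde\otimes_0v_q$$
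to each block $(p',q')$ with $p'+q'=p+q$. The symmetrization averages over the $\binom{p+q}p$ ways of assigning the Gaussian indices to $u$ and $v$.

When $p'=p$, one assignment gives $u$ exactly the row indices. It contributes the $(p,q)$ block of $\mathbf u\mathbf v^\top$, with coefficient one.

In every other case, $u$ receives a column index or $v$ receives a row index. Up to permutations, the contribution is a Kronecker product of rearrangements of $u_p$ and $v_q$. One has operator norm at most $\kappa$ and the other at most $1$.

The difference $\mathcal H(uv^\top)-\mathbf u\mathbf v^\top$ thus has operator norm at most $C_d\kappa$ and Frobenius norm at most $C_d$. Conclude with $\|\cdot\|_4^2\le\|\cdot\|_{\rm op}\|\cdot\|_F$. ∎

The next lemma is the fourth-moment case of the iterated Khintchine inequality. We include the short proof.

**Lemma B.4.** *A matrix polynomial $R$ of degree at most $2d$ satisfies $(\mathbb E\|R\|_4^4)^{1/4}\le C_d\|\mathcal H(R)\|_4$.*

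*Proof.* Each block of $\mathcal H(R)$ has norm at most that of the whole matrix, so it suffices to treat one chaos of order $p\ge1$. Write $g=p^{-1/2}(g^1+\dots+g^p)$ with independent standard Gaussian vectors. Then
$$I_p(R_p)=p^{p/2}\,\mathbb E\big[\langle R_p,g^1\otimes\dots\otimes g^p\rangle\,\big|\,g\big].$$
By Jensen's inequality it is enough to bound the multilinear form.

The right side of (B.3) is $K$ times the sum of $\|\cdot\|_4^4$ for the block row and the block column of coefficients. Apply it to $g^1,\dots,g^p$ in turn. Each application moves one Gaussian index to the rows or to the columns. Since $R_p$ is symmetric, all $2^p$ resulting matrices are blocks of $\mathcal H(R)$, up to constants and permutations. ∎

*Proof of Theorem 3.* Put $\theta=(1/N+1/T)^{1/2}$.

*Step 1: truncate.* View $\nabla Z$ as a linear map from innovations to matrices. Differentiating $F\Lambda^\top+e$ gives
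$$\|\nabla Z\|_{\rm op}^2\le L^2\big(\|F\|_F^2+\|\Lambda\|_F^2+1\big),\qquad \mathbb E\|\nabla Z\|_F^2\le CNT .$$
Almost everywhere, each directional derivative of $M$ is at most $L/\sqrt{NT}$ times that of $Z$ in norm. Hence
$$\mathbb E\|\nabla M\|_{\rm op}^2\le C\theta^2,\qquad \mathbb E\|\nabla M\|_F^2\le C .$$
Assumption C.3 also gives $\|M\|_{L^2}\le C$. It follows that $\|M-M^{(d)}\|_{L^2}\le C/\sqrt d$ and $\|\mathcal H_d\|_F\le C_d$.

*Step 2: show that $\kappa(M^{(d)})\le C_d\theta$.* Fix $1\le j\le p\le d$. Let $h$ be a unit tensor with $j$ Gaussian indices. Let $w$ be a unit tensor with the output indices and $p-j$ Gaussian indices. To bound $\langle M_p,h\otimes w\rangle$, we may take both symmetric in their Gaussian indices.

Write $g=(x+y)/\sqrt2$ with independent standard Gaussian $x,y$. Integration by parts gives
$$\mathbb E\big[J_j(h)(x)\,\langle M(g),J_{p-j}(w)(y)\rangle\big]=2^{-p/2}\binom pj^{1/2}\langle M_p,h\otimes w\rangle .$$
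The variable $J_j(h)(x)$ has mean zero and variance one. Given $y$, the Poincaré inequality bounds the variance of the inner product by $\|J_{p-j}(w)(y)\|_F^2\,\mathbb E_x\|\nabla M(g)\|_{\rm op}^2$. Cauchy–Schwarz, first in $x$ and then in $y$, bounds the left side by $C\theta$ in absolute value.

*Step 3: transfer this bound to the singular vectors.* Let $\sigma_\ell>0$, so that $\sigma_\ell\mathbf u_\ell=\mathcal H_d\mathbf v_\ell$. The blocks of $\mathbf u_\ell$ are symmetric in their Gaussian indices, and they define $u_\ell=\sum_pJ_p(u_{\ell,p})$.

Let $h$ be a unit tensor on $j\ge1$ Gaussian indices of $u_{\ell,p}$, and $w$ a unit tensor on its remaining indices. Then
$$\sigma_\ell\langle u_{\ell,p},h\otimes w\rangle=\sum_{q\le d-p}\binom{p+q}p^{1/2}\langle M_{p+q},h\otimes(w\otimes v_{\ell,q})\rangle .$$
By Step 2, $\kappa(u_\ell)\le C_d\theta/\sigma_\ell$. The same holds for $v_\ell$.

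*Step 4: remove the leading terms.* Put $\varepsilon=\theta^{1/4}$, and let $\bar r\le C_d\varepsilon^{-2}$ count the $\sigma_\ell>\varepsilon$. Define
$$\chi=\sum_{\ell\le\bar r}\sigma_\ell u_\ell v_\ell^\top=\mathsf U\mathsf D\mathsf V^\top .$$
The tail of the singular value decomposition of $\mathcal H_d$ has $\|\cdot\|_4$ norm at most $C_d\sqrt\varepsilon$. Also $\sum_{\ell\le\bar r}\sqrt{\sigma_\ell}\le\varepsilon^{-3/2}\|\mathcal H_d\|_F^2$. By Lemma B.3 and Step 3,
$$\|\mathcal H(M^{(d)}-\chi)\|_4\le C_d\sqrt\varepsilon+C_d\sum_{\ell\le\bar r}\sqrt{\theta\sigma_\ell}\le C_d\theta^{1/8}.$$
Lemma B.4 and Step 1 now give
$$\big(\mathbb E\|M-\chi\|_{\rm op}^2\big)^{1/2}\le C/\sqrt d+C_d\theta^{1/8}. \tag{B.5}$$

*Step 5: compute the spectrum of $\chi$.* Let $\Delta=\|\mathsf U^\top\mathsf U-I\|_F+\|\mathsf V^\top\mathsf V-I\|_F$. Lemma B.3 gives
$$\|\Delta\|_{L^2}\le C_d\,\bar r\,\theta/\varepsilon\le C_d\theta^{1/4}. \tag{B.6}$$
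The nonzero singular values of $\chi$ are those of $(\mathsf U^\top\mathsf U)^{1/2}\mathsf D(\mathsf V^\top\mathsf V)^{1/2}$. Each square root is within $\min(\Delta,\sqrt\Delta)$ of $I$ in operator norm, so the product is within $3\sigma_1\Delta$ of $\mathsf D$.

We have $\sigma_1\le C_d$, and $\sigma_\ell\le\varepsilon$ for $\ell>\bar r$. Weyl's inequality with (B.5) and (B.6) proves the first claim.

*Step 6: identify the fit.* By the first claim, $\sigma_1=O(1)$ and the gap condition of Lemma B.2 holds. Since $\varepsilon\to0$, eventually $r\le\bar r$. By (B.6), $\Delta=O_p(\delta)$. For $\ell\le r$, (B.5) then gives
$$Mv_\ell=\mathsf U\mathsf D\mathsf V^\top v_\ell+O_p(\delta)=\sigma_\ell u_\ell+O_p(\delta),$$
and likewise $M^\top u_\ell=\sigma_\ell v_\ell+O_p(\delta)$. Lemma B.2, applied to the first $r$ columns of $\mathsf U$ and $\mathsf V$, completes the proof. ∎
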